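# The Largest Partition Function with a Given Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral approximate inference estimates the partition function of a binary graphical model (GM) by a product of rank-1 partition functions, one for each eigenvalue of the coupling matrix. The product comes with no guarantee, and the eigenvalues do not determine the true value. We ask which GM has the largest partition function among those with given eigenvalues. We give two answers. (a) Among homogeneous GMs, which include all vertex-transitive ones, the maximizer is Dyson's hierarchical model whenever the spectrum admits one, at every temperature and in every uniform field. This follows from an upper bound that holds for all GMs and, after reparametrization, improves the semidefinite log-determinant relaxation on every instance. (b) Among all positive semidefinite GMs below the critical norm, with rank up to a small constant fraction of the number of variables, a product of rank-1 partition functions is a sharp upper bound, provided that the variables are shared out among the factors. We determine the zero-field cases of equality in both results.

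## 1 Introduction

A pairwise binary graphical model (GM), or Ising model, is specified by a field vector and a symmetric coupling matrix. Its partition function is hard to compute, while the spectrum of its coupling matrix is easy to compute. Park, Yang, Yun and Shin (2019) built an inference method on this contrast. They gave an approximation scheme for GMs of bounded rank, later extended to approximately low rank by Koehler et al. (2022). For general GMs, they proposed multiplying the partition functions of the rank-1 GMs defined by the eigenpairs. This is exact when the eigenvectors have disjoint supports, and is a heuristic otherwise. It raises a basic question: *if the eigenvalues are fixed, which eigenvectors make the partition function largest, and is the maximum a product of rank-1 partition functions?*

Earlier work approaches this question from three sides. Variational methods give upper bounds for a given GM, using trees (Wainwright et al., 2005), log-determinants (Wainwright & Jordan, 2006) or quantum entropy (Beyler & Bach, 2024). For high-temperature ferromagnets, there is also a bound from the non-backtracking spectrum (Saade et al., 2016). These works do not identify the extremal model for a spectrum. Spectral formulas for the free energy are known at high temperature when the eigenvectors are random or pseudo-random (Bhattacharya & Sen, 2015; Fan et al., 2026; see also Montanari & Ren, 2026), so they describe typical eigenvectors. Finally, extremal GMs are known under degree constraints. For example, cliques maximize ferromagnetic partition functions per vertex among regular graphs (Sah et al., 2020). We know of no counterpart for a prescribed spectrum.

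**Contribution.** We first bound the partition function of any GM by a product of one-dimensional quantities, one for each variable (Theorem 2). The bound is an identity for the hierarchical models of Dyson (1969), which are therefore extremal among homogeneous GMs at all temperatures (Theorem 3). After a reparametrization, the bound on the log-partition function is at least $n/40$ below the semidefinite log-determinant relaxation, for every GM on $n$ variables (Claim 4).

We then drop homogeneity, and the answer changes. For low-rank GMs below the critical norm, it is better to separate the eigenvectors than to nest them. We prove a product formula over the eigenvalues that bounds every such GM and is attained only by disjoint rank-1 blocks (Theorem 7). For equal eigenvalues we remove the rank restriction, and find the exact temperature beyond which equal blocks need not be optimal (Theorem 8).

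Two ingredients are borrowed. One step of our bound is the geometric Brascamp–Lieb inequality (Brascamp & Lieb, 1976; Ball, 1989), which Ferber et al. (2022) applied to anti-concentration on the hypercube. The recursion obtained by iterating it is the renormalization map of hierarchical models (Baker, 1972; Felder, 1987). On lattices, physicists use it as a heuristic called the local potential approximation (Machado & Dupuis, 2010; Tokar, 2019). To our knowledge, it was not known to give a bound.

## 2 Spectral Bound for General GMs

For $\boldsymbol\theta\in\mathbb R^n$ and a symmetric $J\in\mathbb R^{n\times n}$, the partition function is

$$Z(\boldsymbol\theta,J)=\sum_{\mathbf x\in\Omega_1\times\dots\times\Omega_n}\exp\Big(\langle\boldsymbol\theta,\mathbf x\rangle+\tfrac12\mathbf x^TJ\mathbf x\Big).$$

Thus $J=2A$ in the notation of Park et al. We take $\Omega_i=\{-1,1\}$ unless stated otherwise, and write $Z(J)=Z(\mathbf 0,J)$. Two matrices are *equivalent* if they differ by a permutation and sign flips of the variables. Throughout, $g$ is a standard normal variable.

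### 2.1 Overall Approach: From Eigenvectors to Nested Eigenspaces

Choose *levels* $t_0<\dots<t_k$ that include all eigenvalues of $J$. Let $P_\ell$ be the orthogonal projection onto the eigenvectors with eigenvalue at least $t_\ell$, and let $\tau_\ell=t_\ell-t_{\ell-1}$. Then $J=t_0I+\sum_{\ell=1}^k\tau_\ell P_\ell$. For independent $\boldsymbol\xi_\ell\sim N(0,P_\ell)$, the Gaussian moment generating function gives

$$Z(\boldsymbol\theta,J)=\mathbb E\exp\sum_{i=1}^n\phi_{i,t_0}\Big(\theta_i+\sum_{\ell=1}^k\sqrt{\tau_\ell}\,\xi_{\ell i}\Big),\qquad \phi_{i,t}(y):=\log\sum_{x\in\Omega_i}e^{xy+tx^2/2}.\tag{1}$$

We remove one level at a time, using the operator

$$\mathcal R_{c,\tau}f(y):=c\log\mathbb E\exp\big(f(y+\sqrt{c\tau}\,g)/c\big)\quad(c>0),\qquad\mathcal R_{0,\tau}f:=f.$$

Call $f$ *regular* if it is smooth and each derivative of positive order is bounded. The functions $\phi_{i,t}$ are regular, and $\mathcal R_{c,\tau}$ preserves regularity.

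**Claim 1.** *Let $0\preceq P\preceq I$ and $\boldsymbol\xi\sim N(0,P)$. For regular $f_1,\dots,f_n$, any $\mathbf y\in\mathbb R^n$ and $\tau>0$,*

$$\log\mathbb E\exp\sum_if_i(y_i+\sqrt\tau\,\xi_i)\le\sum_i\mathcal R_{P_{ii},\tau}f_i(y_i).$$

This is a known Gaussian form of the Brascamp–Lieb inequality (Chen et al., 2015). The supplementary material gives the heat-flow proof, following Carlen et al. (2004), because we need its remainder term.

### 2.2 Provable Guarantee

Iterating Claim 1 gives the following procedure.

> **Algorithm 1** Spectral upper bound
>
> 1. **Input:** $\boldsymbol\theta$, $J$
> 2. Compute $t_\ell$, $\tau_\ell$ and $c_{i\ell}\leftarrow(P_\ell)_{ii}$
> 3. **for** $1\le i\le n$ **do** $f_i\leftarrow\mathcal R_{c_{ik},\tau_k}\cdots\mathcal R_{c_{i1},\tau_1}\phi_{i,t_0}$
> 4. **Output:** $U(\boldsymbol\theta,J)\leftarrow\sum_if_i(\theta_i)$

Inserting extra levels does not change the output, since $\mathcal R_{c,\tau}\mathcal R_{c,\tau'}=\mathcal R_{c,\tau+\tau'}$ and $\mathcal R_{1,\tau}\phi_{i,t}=\phi_{i,t+\tau}$. Each step is a one-dimensional convolution. It is monotone and commutes with adding constants, so it does not amplify uniform numerical errors. The recursion has the form of the one in Guerra's (2003) spin glass bound, except that its exponents $1/c_{i\ell}$ are at least one.

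**Theorem 2.** *For all $\boldsymbol\theta$, $J$ and nonempty finite sets $\Omega_i\subset\mathbb R$, we have $\log Z(\boldsymbol\theta,J)\le U(\boldsymbol\theta,J)$.*

Call $J$ *homogeneous* if every $P_\ell$ has constant diagonal. This is also known as walk-regularity, and it holds for every vertex-transitive GM. Then $c_{i\ell}$ is the fraction of eigenvalues that are at least $t_\ell$, so $U$ depends on $J$ only through its spectrum.

Let $\Pi_m$ be the matrix that averages over consecutive blocks of $m$ coordinates. A *hierarchical* matrix is one of the form

$$J^\star=t_0I+\sum_{\ell=1}^k\tau_\ell\Pi_{m_\ell},\qquad\tau_\ell>0,\qquad m_1\mid m_2\mid\dots\mid m_k\mid n.$$

**Theorem 3.** *Let $J$ be homogeneous and $J^\star$ be hierarchical. Suppose that, for each $j$, the $j$-th largest eigenvalue of $J$ is at most that of $J^\star$. Then, for every $h\in\mathbb R$,*

$$\log Z(h\mathbf 1,J)\le U(h\mathbf 1,J)\le U(h\mathbf 1,J^\star)=\log Z(h\mathbf 1,J^\star).$$

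*Moreover, a homogeneous $J$ satisfies $\log Z(J)=U(\mathbf 0,J)$ if and only if it is equivalent to a hierarchical matrix.*

Both theorems are proved in the supplementary material. Neither restricts the signs or the sizes of the couplings. In particular, the local potential approximation, in the form of Algorithm 1, bounds the log-partition function of every translation-invariant GM on a discrete torus.

### 2.3 Improving the Bound via Reparametrization

As Park et al. observed, the diagonal of the coupling matrix is a free parameter. So is the origin of the variables. For a diagonal $D$ and $\mathbf b\in\mathbb R^n$, put $M=J+D$ and $\mathbf s=\mathbf x-\mathbf b$. Then

$$\langle\boldsymbol\theta,\mathbf x\rangle+\tfrac12\mathbf x^TJ\mathbf x=K+\langle\boldsymbol\theta+M\mathbf b,\mathbf s\rangle+\tfrac12\mathbf s^TM\mathbf s,$$

where $K=\langle\boldsymbol\theta,\mathbf b\rangle+\frac12\mathbf b^TM\mathbf b-\frac12\mathrm{Tr}(D)$. Theorem 2 with $\Omega_i=\{\pm1-b_i\}$ gives

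$$\log Z(\boldsymbol\theta,J)\le U_{D,\mathbf b}:=K+U(\boldsymbol\theta+M\mathbf b,M).$$

We compare this with the semidefinite log-determinant relaxation of Wainwright & Jordan (2006):

$$U_{\rm LD}=\max_{\Sigma\succeq0,\ \Sigma_{ii}+\mu_i^2=1}\ \langle\boldsymbol\theta,\boldsymbol\mu\rangle+\tfrac12\langle J,\Sigma+\boldsymbol\mu\boldsymbol\mu^T\rangle+\tfrac12\log\det\Big(\tfrac{\pi e}2\big(\Sigma+\tfrac13I\big)\Big).$$

**Claim 4.** *For every GM, a dual solution of this program yields $D$ and $\mathbf b$ with $U_{D,\mathbf b}\le U_{\rm LD}-n/40$.*

## 3 Spectral Bound for Low-Rank GMs

We now allow arbitrary eigenvectors, and take $\boldsymbol\theta=\mathbf 0$. For $\lambda>0$ and real $m>0$, define

$$Z_m(\lambda):=\mathbb E\big[\big(2\cosh(\sqrt{\lambda/m}\,g)\big)^m\big].$$

For integer $m$, this is the partition function of the rank-1 GM $\frac\lambda m\mathbf 1\mathbf 1^T$ on $m$ variables, i.e., the Curie–Weiss model. We call this GM a *block* of size $m$ and eigenvalue $\lambda$.

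### 3.1 Overall Approach: Sharing the Variables among Rank-1 GMs

Let $J\succeq0$ have distinct positive eigenvalues $t_1<\dots<t_k$, and set $t_0=0$. For $\mathbf a\in[0,\infty)^k$, define

$$\mathcal P(\mathbf a):=\big(\mathcal R_{c_k,\tau_k}\cdots\mathcal R_{c_1,\tau_1}\log\cosh\big)(0),\qquad c_\ell=a_\ell+\dots+a_k.$$

Let $a^{(i)}_\ell$ be the $i$-th diagonal entry of the projection onto the eigenspace of $t_\ell$. Theorem 2 reads

$$\log Z(J)\le n\log2+\sum_i\mathcal P(\mathbf a^{(i)}).\tag{2}$$

The sum $\sum_ia^{(i)}_\ell$ is the multiplicity of $t_\ell$. Hence every affine function lying above $\mathcal P$ turns (2) into a bound that involves only eigenvalues.

On the coordinate axis of an eigenvalue $\lambda$, the function $\mathcal P$ equals

$$p_\lambda(a):=a\log Z_{1/a}(\lambda)-\log2,\qquad p_\lambda(0):=0.$$

The axes therefore correspond to rank-1 GMs. The first claim supplies tangent lines along them.

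**Claim 5.** *For $0<\lambda\le1$, the function $p_\lambda$ is concave on $[0,\infty)$, and $p_\lambda''<0$ on $(0,\infty)$.*

The second claim will show that the plane through suitable tangent lines lies above $\mathcal P$ everywhere. Write $q(\mathbf a)=\sum_\ell a_\ell t_\ell$ and $G(\lambda)=-\frac12\log(1-\lambda)$.

**Claim 6.** *For each $\beta\in(0,1)$ there are $\varepsilon_0,C_0>0$, depending only on $\beta$, such that the following hold whenever $t_k\le\beta$.*

*(a) $\mathcal P$ is continuous and, with $q=q(\mathbf a)$,*

$$\tfrac18\,q\min(q,\varepsilon_0)\le\sum_\ell a_\ell G(t_\ell)-\mathcal P(\mathbf a)\le C_0q^2.$$

*(b) For $0<\lambda\le\beta$, we have $|p_\lambda'|\le C_0$ and $|p_\lambda''|\le C_0\lambda^2$ on $(0,\infty)$.*

*(c) Suppose that $q(\mathbf a)\le\varepsilon_0$ and that two coordinates of $\mathbf a$ are positive. Then $\mathcal P$ has a strictly positive second derivative at $\mathbf a$ in some direction supported on those two coordinates.*

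### 3.2 Provable Guarantee

**Theorem 7.** *For every $\beta\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $0\preceq J\preceq\beta I$ have nonzero eigenvalues $\lambda_1,\dots,\lambda_r$, where $r\ge1$. Suppose that $\mathrm{Tr}(J)\le\varepsilon n$, which holds in particular if $r\le\varepsilon n$. Then*

$$Z(J)\le\max_{\substack{m_1+\dots+m_r=n\\ m_j>0}}\ \prod_{j=1}^rZ_{m_j}(\lambda_j).\tag{3}$$

*The maximizing real numbers $m_j$ are unique. Equality holds if and only if they are integers and $J$ is equivalent to the direct sum of blocks with sizes $m_j$ and eigenvalues $\lambda_j$.*

*If all $\lambda_j\ge\alpha>0$, then some direct sum of blocks with these eigenvalues attains the right side of (3) up to a factor $\exp(O_{\alpha,\beta}(r^4/n^3))$.*

Thus, for any $r=o(n^{3/4})$ eigenvalues in $[\alpha,\beta]$, formula (3) gives the largest possible partition function up to a factor $1+o(1)$.

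The proof also shows that $2^{-m}Z_m(\lambda)$ increases strictly in $m$, with limit $(1-\lambda)^{-1/2}$. This places (3) below two familiar expressions. Replacing each $m_j$ by $\infty$ in $2^n\prod_j2^{-m_j}Z_{m_j}(\lambda_j)$ gives the classical Gaussian bound $2^n\det(I-J)^{-1/2}$. Replacing each $m_j$ by $n$ gives the estimate of Park et al., without diagonal shift, for eigenvectors with entries $\pm n^{-1/2}$. In the setting of Theorem 7 with $r\ge2$, that estimate therefore exceeds the partition function of every GM with the same spectrum.

When all the factors have the same eigenvalue, no restriction on the rank is needed.

**Theorem 8.** *Let $0<\beta\le1$ and $1\le r\le n$. If $J\preceq\beta I$ has at most $r$ positive eigenvalues, then*

$$Z(J)\le Z_{n/r}(\beta)^r.\tag{4}$$

*When $r\mid n$, equality is attained by $r$ equal blocks. For every $\beta>1$, every $r\ge2$ and every sufficiently large multiple $n$ of $r$, some such $J$ violates (4).*

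The claims and theorems of this section are proved in the supplementary material.

### 3.3 Intuition for (3)

This subsection is informal. To second order, $\log Z(J)$ depends on the eigenvectors only through $-\frac14\sum_iJ_{ii}^2$. A maximizer therefore gives all variables about the same diagonal entry $q(\mathbf a^{(i)})$. This accounts for one concave direction of $\mathcal P$, and the proof of Claim 6 shows that there is no second one. In the remaining directions, it pays to make the variables as different as possible, which means assigning each to a single eigenspace. Homogeneity forbids this, and the best arrangement left is the nested one of Theorem 3.

## 4 Numerical Example

Let $S$ be the symmetric conference matrix of order 6, which has zero diagonal, off-diagonal entries $\pm1$ and $S^2=5I$. Take $J=\beta S/\sqrt5$. Enumeration gives

$$2^{-6}Z(J)=\tfrac38\cosh(\sqrt5\beta)+\tfrac58\cosh(3\beta/\sqrt5).$$

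This frustrated GM is homogeneous. It has the spectrum of the hierarchical matrix $-\beta I+2\beta\Pi_2$, which is a perfect matching. The table lists $\log(2^{-6}Z)$ and three upper bounds on it.

| Method | Formula | $\beta=0.5$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| Exact | see above | 0.341 | 1.116 | 3.045 |
| Algorithm 1 | $3\log\cosh\beta$ | 0.360 | 1.301 | 3.975 |
| Log-determinant | $\max_{0\le u\le1}[3\beta u+\frac32\log(\frac{16}9-u^2)]+3\log\frac{\pi e}8$ | 1.627 | 2.849 | 5.819 |
| Tree-reweighted | $5\log\cosh(3\beta/\sqrt5)$ | 1.050 | 3.573 | 9.974 |

Algorithm 1 does not always improve the tree-reweighted bound, which is exact on trees.

## 5 Conclusion

For a prescribed spectrum, nested blocks are extremal among homogeneous GMs, and disjoint rank-1 blocks are extremal among low-rank positive semidefinite GMs below the critical norm. Two questions remain open. We have not proved (3) without its norm and trace assumptions. Also, when the block sizes required by the spectrum cannot be realized, our zero-field bounds are strict, and we do not identify the exact maximizer.

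## References

- Auffinger, A. and Chen, W.-K. The Parisi formula has a unique minimizer. *Comm. Math. Phys.*, 2015.
- Baker, G. A. Ising model with a scaling interaction. *Phys. Rev. B*, 1972.
- Ball, K. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, 1989.
- Beyler, E. and Bach, F. Variational inference on the Boolean hypercube with the quantum entropy. arXiv:2411.03759, 2024.
- Bhattacharya, B. B. and Sen, S. High temperature asymptotics of orthogonal mean-field spin glasses. arXiv:1507.05067, 2015.
- Brascamp, H. J. and Lieb, E. H. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 1976.
- Carlen, E. A., Lieb, E. H. and Loss, M. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, 2004.
- Chen, W.-K., Dafnis, N. and Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
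- Dyson, F. J. Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Comm. Math. Phys.*, 1969.
- Ellis, R. S., Monroe, J. L. and Newman, C. M. The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.*, 1976.
- Fan, Z., Misiakiewicz, T., Wang, L. and Wen, G. G. Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102, 2026.
- Felder, G. Renormalization group in the local potential approximation. *Comm. Math. Phys.*, 1987.
- Ferber, A., Jain, V. and Zhao, Y. On the number of Hadamard matrices via anti-concentration. *Combin. Probab. Comput.*, 2022.
- Guerra, F. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.
- Koehler, F., Lee, H. and Risteski, A. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907, 2022.
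- Machado, T. and Dupuis, N. From local to critical fluctuations in lattice models: a nonperturbative renormalization-group approach. *Phys. Rev. E*, 2010.
- Montanari, A. and Ren, M. Free energy of Ising models under a spectral condition. arXiv:2608.06500, 2026.
- Park, S., Yang, E., Yun, S.-Y. and Shin, J. Spectral approximate inference. *ICML*, 2019.
- Saade, A., Krzakala, F. and Zdeborová, L. Spectral bounds for the Ising ferromagnet on an arbitrary given graph. arXiv:1609.08269, 2016.
- Sah, A., Sawhney, M., Stoner, D. and Zhao, Y. A reverse Sidorenko inequality. *Invent. Math.*, 2020.
- Tokar, V. I. Calculation of non-universal thermodynamic quantities within self-consistent non-perturbative functional renormalization group approach. arXiv preprint, 2019.
- Wainwright, M. J., Jaakkola, T. S. and Willsky, A. S. A new class of upper bounds on the log partition function. *IEEE Trans. Inf. Theory*, 2005.
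- Wainwright, M. J. and Jordan, M. I. Log-determinant relaxation for approximate inference in discrete Markov random fields. *IEEE Trans. Signal Process.*, 2006.

---

# Supplementary Material

## A Proof of Claim 1

We first record properties of $\mathcal R_{c,\tau}$ for $c>0$. Write

$$\mathcal R_{c,\tau}f(y)=f(y)+c\log\mathbb Ee^{X/c},\qquad X=f(y+\sqrt{c\tau}\,g)-f(y).\tag{5}$$

For regular $f$, we have $|X|\le\|f'\|_\infty\sqrt{c\tau}\,|g|$. The derivatives of $X$ in $y$ and $c$ are bounded by polynomials in $|g|$, uniformly in $y$. So we may differentiate under the expectation, and $\mathcal R_{c,\tau}f$ is regular.

The operator preserves evenness, and it preserves convexity by Hölder's inequality. The derivative $(\mathcal R_{c,\tau}f)'(y)$ is the average of $f'(y+\sqrt{c\tau}\,g)$ with weights proportional to $e^{X/c}$. By dominated convergence, the limits of $f'$ at $\pm\infty$ are also preserved when they exist. Finally, for $u=\mathcal R_{c,s}f$, the function $e^{u/c}$ solves a heat equation, so

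$$\partial_su=\tfrac12\big(cu''+(u')^2\big).\tag{6}$$

We now prove the claim. If $P_{ii}=0$, then $\xi_i=0$ and coordinate $i$ contributes equally to both sides, so we discard it. Put

$$u(s,\mathbf z)=\sum_i\mathcal R_{P_{ii},s}f_i(z_i),\qquad E(s)=\mathbb E\exp u\big(s,\mathbf y+\sqrt{\tau-s}\,\boldsymbol\xi\big).$$

The Hessian of $u$ in $\mathbf z$ is diagonal. Gaussian integration by parts and (6) give

$$E'(s)=\mathbb E\Big[\Big(\partial_su-\tfrac12\sum_iP_{ii}\partial_i^2u-\tfrac12\nabla u^TP\nabla u\Big)e^u\Big]=\tfrac12\mathbb E\big[\nabla u^T(I-P)\nabla u\;e^u\big]\ge0.\tag{7}$$

The claim is the inequality $\log E(0)\le\log E(\tau)$. ∎

## B Proof of Theorem 2

In (1), condition on $\boldsymbol\xi_2,\dots,\boldsymbol\xi_k$ and apply Claim 1 to $\boldsymbol\xi_1$. This gives an upper bound of the same form, with $\boldsymbol\xi_1$ removed and $\phi_{i,t_0}$ replaced by $\mathcal R_{c_{i1},\tau_1}\phi_{i,t_0}$. Repeating the step for $\boldsymbol\xi_2,\dots,\boldsymbol\xi_k$, in this order, leaves $\exp\sum_if_i(\theta_i)$. ∎

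## C Proof of Theorem 3

**Exactness for $J^\star$.** At step $\ell$ of the preceding proof, all variables carry the same function. The vector $\mathbf y=h\mathbf 1+\sum_{\ell'>\ell}\sqrt{\tau_{\ell'}}\boldsymbol\xi_{\ell'}$ is constant on the blocks of $\Pi_{m_\ell}$, and so is $\boldsymbol\xi_\ell$. Hence $\nabla u$ in (7) is constant on these blocks, and $E'=0$. Every step is an equality.

**Comparison.** Let $f$ be regular and convex, and let $0<c\le c'$. Put $u_s=\mathcal R_{c',s}f$. By (6), the derivative of $s\mapsto\mathcal R_{c,\tau-s}u_s(y)$ is a weighted average of $\frac12(c'-c)u_s''\ge0$. Thus $\mathcal R_{c,\tau}f\le\mathcal R_{c',\tau}f$. For $c=0$, the same inequality follows from Jensen's inequality.

Use common levels for $J$ and $J^\star$. The hypothesis on the eigenvalues gives $c_{i\ell}\le c^\star_{i\ell}$. Induction on $\ell$ then gives $U(h\mathbf 1,J)\le U(h\mathbf 1,J^\star)$.

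**Equality.** In zero field, both $Z$ and $U$ are invariant under equivalence. This proves one direction.

Conversely, let $J$ be homogeneous with $\log Z(J)=U(\mathbf 0,J)$, and take its distinct eigenvalues as levels. Fix $\ell\ge1$ and let $V$ be the range of $P_\ell$. At step $\ell$, the vector $\mathbf y$ lies in $V$, and (7) vanishes for almost every $\mathbf y$. Take $s=\tau_\ell/2$, and let $f$ be the function carried by all variables at that time. Since $\boldsymbol\xi_\ell$ has full support in $V$,

$$\big(f'(z_1),\dots,f'(z_n)\big)\in V\qquad\text{for all }\mathbf z\in V.$$

By Section A, $f'(0)=0$ and $f'(\pm\infty)=\pm1$. Scaling $\mathbf z$ to infinity shows that $V$ is closed under the coordinatewise sign map, with $\mathrm{sign}(0)=0$.

No coordinate vanishes identically on $V$, because $P_\ell$ has a constant positive diagonal. Group together the coordinates that are proportional as linear functionals on $V$. There are at least $\dim V$ groups. For a group $B$, choose $\mathbf z\in V$ vanishing exactly on $B$, and $\mathbf z'\in V$ that is nonzero on $B$. For small $\eta>0$, the vector

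$$\mathrm{sign}(\mathbf z+\eta\mathbf z')-\mathrm{sign}(\mathbf z)\in V$$

has entries $\pm1$ on $B$ and $0$ elsewhere. These signed indicators are orthogonal, so they form a basis of $V$. Therefore $(P_\ell)_{ii}=1/|B|$ for $i\in B$, and all groups have the same size $m_\ell$.

Flip signs so that the indicators for $P_k$ are nonnegative. The ranges of the $P_\ell$ are nested, so they now all contain $\mathbf 1$. Hence every signed indicator has constant sign, and the partitions are nested. After a permutation, $P_\ell=\Pi_{m_\ell}$ for all $\ell$. ∎

## D Proof of Claim 4

The program is concave in $(\boldsymbol\mu,\Sigma+\boldsymbol\mu\boldsymbol\mu^T)$, and $(\mathbf 0,I)$ is a feasible interior point of its domain. By strong duality, there is a diagonal $D$ such that, with $M=J+D$,

$$U_{\rm LD}=-\tfrac12\mathrm{Tr}(D)+\sup_{\boldsymbol\mu}\Big[\langle\boldsymbol\theta,\boldsymbol\mu\rangle+\tfrac12\boldsymbol\mu^TM\boldsymbol\mu\Big]+\tfrac12\sup_{\Sigma\succeq0}\Big[\langle M,\Sigma\rangle+\log\det\big(\tfrac{\pi e}2(\Sigma+\tfrac13I)\big)\Big].$$

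Finiteness forces $M\prec0$. Write its eigenvalues as $-\kappa_j$, and set $\mathbf b=-M^{-1}\boldsymbol\theta$ and $\kappa_*=1.1$.

Evaluate the suprema at $\boldsymbol\mu=\mathbf b$ and at the matrix $\Sigma$ that shares the eigenvectors of $M$, with eigenvalue $1/\kappa_j$ if $\kappa_j<\kappa_*$ and $0$ otherwise. Both $\frac12\log\frac{\pi e}6$ and $\frac12\log\frac\pi{2\kappa_*}$ exceed $0.176$. With $\log_+=\max(\log,0)$, this gives

$$U_{\rm LD}\ge K+0.176\,n+\tfrac12\sum_j\log_+(\kappa_*/\kappa_j).\tag{8}$$

We next bound $U_{D,\mathbf b}=K+U(\mathbf 0,M)$, inserting $-\kappa_*$ as a level. For $0<c\le1$, Minkowski's inequality in $L^{1/c}$ gives $\mathcal R_{c,\tau}\phi_{i,t}\le\phi_{i,t+\tau}$. This also holds for $c=0$. So the function reached at level $-\kappa_*$ is at most

$$\phi_{i,-\kappa_*}(y)\le\frac{y^2}{2\kappa_*}+\sup_v\log\sum_{x=\pm1}e^{-\kappa_*(x-v)^2/2}.$$

A sign $x$ with mean $\mu$ has entropy at most $\log2-\mu^2/2-\mu^4/12$, and satisfies $\mathbb E(x-v)^2\ge1-\mu^2$. By the Gibbs variational principle, the last supremum is at most

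$$\log2-0.55+\max_\mu\big(\mu^2/20-\mu^4/12\big)<0.151.$$

For the remaining levels, a Gaussian integral gives, for $c\ge0$ and $\tau<\kappa$,

$$\mathcal R_{c,\tau}\Big[\frac{y^2}{2\kappa}\Big]\le\frac{y^2}{2(\kappa-\tau)}+\frac c2\log\frac\kappa{\kappa-\tau}.$$

Evaluate at $y=0$ and sum over $i$, using $\sum_ic_{i\ell}=\mathrm{rank}(P_\ell)$. The logarithms telescope for each eigenvalue, so

$$U_{D,\mathbf b}\le K+0.151\,n+\tfrac12\sum_j\log_+(\kappa_*/\kappa_j).$$

Comparison with (8) proves the claim. ∎

## E Proof of Claim 5

Let $V(y)=y^2/(2\lambda)-\log\cosh y$ and $W=V/a$. Then

$$p_\lambda(a)=a\log\int e^{-V/a}dy-\frac a2\log(2\pi\lambda a),\qquad p_\lambda''(a)=\frac{\mathrm{Var}(W)-1/2}a,$$

where the variance is taken under the density proportional to $e^{-W}$.

Integration by parts gives $\mathbb E[yW']=1$ and $\mathbb E[yW'W]=\mathbb EW+1$. With $R=yW'-2W$, it follows that

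$$1-2\mathrm{Var}(W)=\mathrm{Cov}(R,W).$$

Both $R$ and $W$ are even. Since $\lambda\le1$, the function $W$ increases strictly on $(0,\infty)$. So does $R$, because $R'(0)=0$ and $R''=yW'''>0$ there. The covariance is therefore positive, and $p_\lambda''<0$. Concavity extends to $a=0$ because $p_\lambda\ge0=p_\lambda(0)$. ∎

## F Proof of Claim 6

Here $C$ denotes constants that depend only on $\beta$. Primes denote derivatives in $y$, and dots denote derivatives in $t$.

Let $c$ be a positive step function on $[0,T)$, where $T\le\beta$. Let $\Phi$ be the solution of

$$\partial_t\Phi=\tfrac12\big(c\Phi''+(\Phi')^2\big),\qquad\Phi(0,\cdot)=\log\cosh,$$

obtained by applying $\mathcal R$ on each step. For $\mathbf a\ne\mathbf 0$, we have $\mathcal P(\mathbf a)=\Phi(T,0)$ with

$$c(t)=\sum_\ell a_\ell\mathbf 1[t<t_\ell],\qquad T=\max\{t_\ell:a_\ell>0\}.$$

Write $\Phi_j=\partial_y^j\Phi$ and $q_t=\int_t^Tc$, so that $q_0=q(\mathbf a)$. The function $\Phi$ is even in $y$. By (5) and induction over the steps, it is smooth in $y$ and in the step heights. Each such derivative of positive order is bounded in $(t,y)$, locally uniformly in the heights.

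As in the analysis of the Parisi equation by Auffinger & Chen (2015), we use the associated diffusion. Put

$$L=\partial_t-\tfrac c2\partial_y^2-\Phi_1\partial_y.$$

Let $Y_s$ run backward in time from $Y_t=y$, with drift $\Phi_1(s,\cdot)$ and variance rate $c(s)$. Suppose that $Lu=\kappa u+h$, where $u$, $u'$, $u''$, $\kappa$ and $h$ are bounded. The Feynman–Kac formula states that

$$u(t,y)=\mathbb E_{t,y}\Big[e^{\int_0^t\kappa}\,u(0,Y_0)+\int_0^te^{\int_s^t\kappa}\,h(s,Y_s)\,ds\Big],\tag{9}$$

with $\kappa$ evaluated along the path. We also use the identities

$$Lu'=(Lu)'+\Phi_2u',\qquad Lu''=(Lu)''+2\Phi_2u''+\Phi_3u'.\tag{10}$$

**Uniform estimates.** We have $L\Phi_2=\Phi_2^2$. Formula (9) with $\kappa=\Phi_2$ gives $\Phi_2>0$. With $\kappa=0$, it shows that $N(t)=\sup_y\Phi_2(t,y)$ satisfies $N(t)\le1+\int_0^tN^2$. Hence $\Phi_2\le1/(1-t)$.

For $j\ge3$, the function $L\Phi_j-j\Phi_2\Phi_j$ is a polynomial in $\Phi_3,\dots,\Phi_{j-1}$. It equals $0$ for $j=3$ and $3\Phi_3^2$ for $j=4$. Induction with (9) gives $|\Phi_j|\le C$ for $2\le j\le6$.

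Next, $\Phi_3(t,0)=0$, and $\Phi_3(0,y)\le0$ for $y\ge0$. Stopping the diffusion in (9) when it hits zero shows that $\Phi_3(t,y)\le0$ for all $y\ge0$. This is the maximum principle argument for the GHS inequality (cf. Ellis et al., 1976). Consequently, $\Phi_4(t,0)\le0$.

At $y=0$, we thus have $\dot\Phi_4=\frac c2\Phi_6+4\Phi_2\Phi_4\le Cc$, with initial value $-2$. For sufficiently small $\varepsilon_0$, it follows that

$$\Phi_4(t,0)\le-1\qquad\text{whenever }\textstyle\int_0^tc\le\varepsilon_0.\tag{11}$$

Finally, replace $c$ by $c+\eta d$, where $d$ is a step function. The first two derivatives $\psi$ and $\omega$ of $\Phi$ in $\eta$, taken at $\eta=0$, vanish at $t=0$ and satisfy

$$L\psi=\tfrac12d\,\Phi_2,\qquad L\omega=d\,\psi''+(\psi')^2.\tag{12}$$

**Proof of (a).** By (9) and (12), $|\psi|\le C\int|d|$. Also, $\dot\Phi(t,0)=\frac c2\Phi_2(t,0)\in[0,Cc]$. To compare two step functions, use the first bound along their linear interpolation on the shorter time interval, and the second bound on the remaining time. This shows that $\mathcal P$ is Lipschitz on the closed orthant.

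The function $e(t)=\frac1{1-t}-\Phi_2(t,0)$ is nonnegative, vanishes at $0$, and satisfies

$$\dot e=\Big(\frac1{1-t}+\Phi_2(t,0)\Big)e-\frac c2\Phi_4(t,0).$$

From $\Phi_4(t,0)\le0$, (11) and Grönwall's inequality, we get

$$\tfrac12\min\Big(\int_0^tc,\ \varepsilon_0\Big)\le e(t)\le C\int_0^tc.$$

The difference in (a) equals $\frac12\int_0^Tce\,dt$. Substituting $v=\int_0^tc$ and using $\int_0^q\min(v,\varepsilon_0)\,dv\ge\frac12q\min(q,\varepsilon_0)$ gives both bounds.

**Proof of (b).** Take $T=\lambda$, $c\equiv a$ and $d\equiv1$. By (9), (10) and (12), each of $|\psi|$, $|\psi'|$ and $|\psi''|$ is at most $C\lambda$. Hence $|\omega|\le C\lambda^2$. Since $p_\lambda'(a)=\psi(\lambda,0)$ and $p_\lambda''(a)=\omega(\lambda,0)$, the bounds follow.

**Proof of (c).** We write the second variation as a sum of squares plus a smaller term. Let $\gamma$ solve $\dot\gamma=\gamma^2$ with $\gamma(T)=\Phi_2(T,0)$, so that $0<\gamma\le C$. Define $w$, $\delta$ and $\chi$ by

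$$w=\Phi_2-\gamma,\qquad\dot\delta+2\gamma\delta=d,\quad\delta(0)=0,\qquad\chi=\tfrac12\int_0^td(s)\gamma(s)\,ds+\tfrac12\delta w-\psi.$$

The two positive coordinates of $\mathbf a$ provide a two-dimensional space of directions $d$. Choose a nonzero one with $\delta(T)=0$. Then $\delta$ is not identically zero.

We have $Lw=2\gamma w+w^2$. Therefore $L\chi=\frac12\delta w^2$, and $\chi(0,\cdot)=0$. Using (10) and $\Phi_3=w'$, we compute

$$L(\delta^2w'')=2\delta d\,w''+\delta^2\big(3(w')^2+4ww''\big),$$

$$L(\delta\chi'')=d\,\chi''+\delta^2\big((w')^2+ww''\big)+2\delta w\chi''+\delta w'\chi'.$$

Since $\psi'=\frac12\delta w'-\chi'$, these identities give

$$d\,\psi''+(\psi')^2=L\big(\tfrac14\delta^2w''-\delta\chi''\big)+\tfrac12\delta^2\Phi_3^2+(\chi')^2+2\delta w\chi''.$$

The argument of $L$ vanishes at times $0$ and $T$. By (9) and (12), the second derivative of $\mathcal P$ in the chosen direction is therefore

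$$\omega(T,0)=\int_0^T\mathbb E_{T,0}\Big[\tfrac12\delta^2\Phi_3^2+(\chi')^2+2\delta w\chi''\Big](t,Y_t)\,dt.\tag{13}$$

We now estimate the first and last terms. Since $0\le y\Phi_1\le Cy^2$, Itô's formula and Grönwall's inequality give, for $s\le t$,

$$\mathbb E_{t,y}Y_s^2\le C(y^2+q_s),\qquad\mathbb E_{T,0}Y_s^2\ge q_s,\qquad\mathbb E_{T,0}Y_s^4\le Cq_s^2.\tag{14}$$

By (11) and Taylor's theorem, $\Phi_3^2\ge y^2-Cy^4$. For sufficiently small $\varepsilon_0$, this yields

$$\mathbb E_{T,0}\,\Phi_3(t,Y_t)^2\ge q_t/2.\tag{15}$$

At $y=0$, we have $\dot w=\frac c2\Phi_4+(\Phi_2+\gamma)w$ and $w(T,0)=0$. Hence $|w(t,0)|\le Cq_t$. By evenness,

$$|w|\le C(q_t+y^2),\qquad|w'|\le C\min(1,|y|),\qquad|w''|\le C.$$

So $|ww'|$ and $|(w')^2+ww''|$ are at most $C(q_t+y^2)$. By (10),

$$L\chi'=\Phi_2\chi'+\delta ww',\qquad L\chi''=2\Phi_2\chi''+w'\chi'+\delta\big((w')^2+ww''\big).$$

Apply (9) and (14) to the first equation and then to the second. As $q_s$ is decreasing in $s$, we obtain

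$$|\chi'(t,y)|+|\chi''(t,y)|\le C\int_0^t|\delta(s)|\,(q_s+y^2)\,ds.$$

Another use of (14) gives $\mathbb E_{T,0}|w\chi''|(t,Y_t)\le Cq_t\int_0^t|\delta(s)|q_s\,ds$. By the Cauchy–Schwarz inequality, the last term of (13) has absolute value at most

$$C\Big(\int_0^T|\delta|q_t\,dt\Big)^2\le Cq_0\int_0^T\delta^2q_t\,dt.$$

Together with (15), this gives

$$\omega(T,0)\ge\big(\tfrac14-C\varepsilon_0\big)\int_0^T\delta^2q_t\,dt,$$

which is positive for sufficiently small $\varepsilon_0$. ∎

## G Proof of Theorem 7

**The maximizer.** Let

$$F_j(m)=m\,p_{\lambda_j}(1/m)=\log\big(2^{-m}Z_m(\lambda_j)\big).$$

By Claim 5, $F_j''(m)=m^{-3}p_{\lambda_j}''(1/m)<0$. The bounds $|y|-\log2\le\log\cosh y\le|y|$ show that $F_j(m)\to0$ and $F_j(m)/m\to\infty$ as $m\to0$. Thus $\sum_jF_j(m_j)$ has a unique maximizer on the closed simplex, and all its coordinates are positive. At this point, the derivatives $F_j'(m_j)$ have a common value $\zeta$.

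Put $\rho=\mathrm{Tr}(J)/n\le\varepsilon$. By Claims 5 and 6(b), with $a=1/m$,

$$F_j'(m)=p_{\lambda_j}(a)-ap_{\lambda_j}'(a)=-\int_0^av\,p_{\lambda_j}''(v)\,dv\in\big(0,\ C_0\lambda_j^2/m^2\big].$$

In particular, $F_j$ is strictly increasing, and its limit is $G(\lambda_j)$ by Claim 6(a). Some $j$ has $\lambda_j/m_j\le\rho$, so $0<\zeta\le C_0\rho^2$.

Equal eigenvalues receive equal sizes, so we may define $\varphi(\lambda_j)=p_{\lambda_j}'(1/m_j)$. Strict concavity gives

$$p_{\lambda_j}(a)\le\zeta+\varphi(\lambda_j)\,a\qquad(a\ge0),\tag{16}$$

with equality exactly at $a=1/m_j$. Taking $a=\rho/\lambda_j$ in (16) and using Claim 6(a), we get

$$\varphi(\lambda_j)\ge G(\lambda_j)-2C_0\rho\lambda_j.\tag{17}$$

**The inequality.** Define

$$\Delta(\mathbf a)=\mathcal P(\mathbf a)-\zeta-\sum_\ell a_\ell\varphi(t_\ell).$$

By (17) and Claim 6(a), with $q=q(\mathbf a)$,

$$\Delta(\mathbf a)\le q\big(2C_0\rho-\tfrac18\min(q,\varepsilon_0)\big)-\zeta.$$

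Choose $\varepsilon<\varepsilon_0/(16C_0)$. Then

$$\Delta(\mathbf a)\ge0\quad\Longrightarrow\quad q(\mathbf a)\le16C_0\rho<\varepsilon_0.\tag{18}$$

The set $\{\Delta\ge0\}$ is therefore compact, and it contains the tangency points of (16). So $\Delta$ attains its maximum over the orthant in this set. By Claim 6(c), no maximizer has two positive coordinates. It follows from (16) that $\Delta\le0$ everywhere, with equality only at the tangency points.

Substituting into (2),

$$\log Z(J)-n\log2\le n\zeta+\sum_j\varphi(\lambda_j)=\sum_jm_j\Big(\zeta+\frac{\varphi(\lambda_j)}{m_j}\Big)=\sum_jF_j(m_j).$$

This is (3).

**Equality.** The direct sum in the statement attains (3), because partition functions multiply over direct sums.

Conversely, equality forces each $\mathbf a^{(i)}$ to be a tangency point. Each variable then lies in the support of exactly one eigenspace with positive eigenvalue. Hence $J$ is a direct sum, over its distinct positive eigenvalues $\lambda_j$, of matrices $\lambda_jQ_j$. Here $Q_j$ is a projection with constant diagonal $1/m_j$.

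Each summand is homogeneous and must attain equality in Theorem 2. If $Q_j=I$, it consists of blocks of size one. Otherwise, the equality argument of Section C shows that $m_j$ is an integer and that $Q_j$ is equivalent to $\Pi_{m_j}$.

**Rounding.** Applying (18) at the tangency points gives $\lambda_j/m_j\le16C_0\rho$. Since $\rho\le r/n$, we have $m_j\ge\alpha n/(16C_0r)$.

If this lower bound is at least 2, round each $m_j$ up or down while preserving the sum $n$. The first-order changes in $\sum_jF_j$ cancel, since $F_j'(m_j)=\zeta$ for all $j$. By Claim 6(b), the remainder is at most

$$C_0\sum_j(m_j/2)^{-3}=O_{\alpha,\beta}(r^4/n^3).$$

Otherwise, $r/n$ is bounded below in terms of $\alpha$ and $\beta$. Any direct sum of blocks then suffices, because it has $Z\ge2^n$ while $\sum_jF_j\le rG(\beta)$. ∎

## H Proof of Theorem 8

There is a projection $P$ of rank $r$ with $J\preceq\beta P$. By Theorem 2, Claim 5 and Jensen's inequality,

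$$\log Z(J)\le\log Z(\beta P)\le n\log2+\sum_ip_\beta(P_{ii})\le n\log2+n\,p_\beta(r/n)=r\log Z_{n/r}(\beta).$$

When $r\mid n$, the matrix $\beta\Pi_{n/r}$ attains this value.

Now let $\beta>1$. The function $V(y)=y^2/(2\beta)-\log\cosh y$ has exactly two minimizers $\pm y_*\ne0$, both nondegenerate. With $x=\tanh y_*$, its derivatives of orders 2, 3 and 4 at $y_*$ are

$$V_2=\beta^{-1}-1+x^2\in(0,x^2),\qquad V_3=2x(1-x^2),\qquad V_4=2(1-x^2)(1-3x^2).$$

We have $Z_m(\beta)=2^m\sqrt{m/(2\pi\beta)}\int e^{-mV}dy$. Laplace's method gives constants $b_{-1}$, $b_0$ and $b_1$ such that

$$\log Z_m(\beta)=b_{-1}m+b_0+\frac{b_1}m+O(m^{-2}),\qquad b_1=\frac{5V_3^2-3V_2V_4}{24V_2^3}.$$

Since $3V_2V_4\le6x^2(1-x^2)^2<5V_3^2$, we have $b_1>0$.

Start from $r$ blocks of size $m=n/r$, and change the sizes of two of them to $\lfloor m/2\rfloor$ and $2m-\lfloor m/2\rfloor$. The spectrum is unchanged, while $\log Z$ increases by $\frac{2b_1}{3m}+O(m^{-2})$. This is positive for all large $m$, so (4) fails. ∎
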